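# A Short Proof of the Perturbation Bound for ObSTP in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Oblique subspace thresholding pursuit (ObSTP) recovers a sparse signal by alternating thresholding with oblique projection. Y. Liu stated an error bound for it with an explicit rate $\rho$ and noise constant $C$. We give a short, self-contained proof of this bound, with the same constants, for step size $\mu>0$, restricted constants $\theta_{3s}<1$ and $\tilde\delta_{2s}\le1$, and $\rho<1$. The last condition cannot be removed. The enlarged support formed by the algorithm contains the support chosen by an ordinary thresholding step, so one elementary lemma controls all three selections in an iteration.

**Keywords:** Compressed sensing, subspace thresholding pursuit, oblique projection, restricted biorthogonality property, perturbation

## I. Introduction

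Compressed sensing seeks a sparse or nearly sparse vector $x\in\mathbb R^N$ from measurements $y=\Phi x+\nu$, where $\Phi\in\mathbb R^{m\times N}$, $m\ll N$, and $\nu$ is noise. Let $\Gamma$, with $|\Gamma|\le s$, index the entries to be recovered. Absorbing the other entries into the noise gives

$$y=\Phi x_\Gamma+e,\qquad e=\Phi x_{\overline\Gamma}+\nu. \tag{1}$$

Methods for this problem include $l_1$ minimization [2], subspace pursuit [3] and hard thresholding pursuit [4]. Their usual guarantees involve the following constant.

**Definition 1** (see [2]): The restricted isometry constant $\delta_k(\Phi)$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2$ for all $k$-sparse $z$.

For anisotropic measurements this constant need not be small. Lee, Bresler and Junge [5] therefore paired $\Phi$ with a second matrix $\tilde\Phi\in\mathbb R^{m\times N}$.

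**Definition 2** (see [5]): The restricted biorthogonality constant $\theta_k(\tilde\Phi^*\Phi)$ is the least $\theta\ge0$ such that

$$|\langle z_1,(\tilde\Phi^*\Phi-I)z_2\rangle|\le\theta\|z_1\|_2\|z_2\|_2$$

whenever $z_1,z_2$ are supported in a common set of at most $k$ indices.

Song, Xia and Liu [6] introduced subspace thresholding pursuit and obtained the rate $\rho$ below for $\tilde\Phi=\Phi$. Y. Liu [1] introduced the oblique version. The proof in [1] follows the same route as the analysis in [7]. It has one argument for enlarging the support, a separate estimate for pruning it, and another argument for the final selection. A chain of intermediate error bounds joins them.

We reprove the bound of [1] under the hypotheses $\mu>0$, $\theta_{3s}(\tilde\Phi^*\Phi)<1$, $\delta_{2s}(\tilde\Phi)\le1$ and $\rho<1$. There are two simplifications. First, an inclusion of supports replaces the analysis of the enlargement, and all three selections become instances of one lemma. Second, we track only the errors outside and inside the enlarged support, so a triangle inequality in the plane replaces the chain of bounds.

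The tools have earlier sources. Kyrillidis and Cevher [8] used an inclusion of this kind to choose step sizes. Our two lemmas are versions of estimates of Foucart [4]; see also [7, Lemma 5] and [10, Lemmas 2.1 and 3.2]. Our pruning estimate is a rounded form of the sharp bound of Shen and Li [9], computed as by Zhao and Luo [10]. Everything we use is proved here.

Section II describes the algorithm, and Section III states the theorem. Section IV evaluates the rates, Section V concludes, and Section VI contains the proof.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\overline T$ for the complement of an index set $T$. The vector $z_T$ agrees with $z$ on $T$ and is zero elsewhere. The operator $H_s$ retains $s$ entries of largest magnitude, with ties broken arbitrarily. Any possible value of $\operatorname{supp}H_s(v)$ is called a *leading set* of $v$. Put

$$g(z)=\tilde\Phi^*(y-\Phi z),\qquad \theta=\theta_{3s}(\tilde\Phi^*\Phi),\qquad \tilde\delta_{2s}=\delta_{2s}(\tilde\Phi).$$

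**Definition 3:** The *oblique solution* on $T$ is the vector $z$ supported in $T$ that satisfies $g(z)_T=0$.

If $\theta<1$ and $|T|\le3s$, it exists and is unique, because the $T\times T$ block of $\tilde\Phi^*\Phi$ is within $\theta$ of the identity. The vector $\Phi z$ is then an oblique projection of $y$. In [1] the projection steps are written as minimizations, and Definition 3 is the meaning that the proof there gives them (see equation (10) of [1]).

---

**Algorithm 1: ObSTP** [1]

Input: $s,\mu,\Phi,\tilde\Phi,y$. Start from $\Gamma^0=\varnothing$ and $x^0=0$. For $n=1,2,\dots$:

1. $\Delta\Gamma=\operatorname{supp}H_s(g(x^{n-1}))$;
2. $\tilde\Gamma^n=\Gamma^{n-1}\cup\Delta\Gamma$;
3. $\tilde x^n$ is the oblique solution on $\tilde\Gamma^n$;
4. $U^n=\operatorname{supp}H_s(\tilde x^n)$;
5. $u^n=(\tilde x^n)_{U^n}$;
6. $\Gamma^n=\operatorname{supp}H_s(u^n+\mu g(u^n))$;
7. $x^n$ is the oblique solution on $\Gamma^n$.

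---

## III. Main Results

Set $\kappa=|\mu-1|+\mu\theta$ and $c=(1-\theta^2)^{-1/2}$. The constants of [1, Theorem 1] are

$$\rho=\frac{2\theta\kappa\sqrt{1+2\theta^2}}{1-\theta^2},\qquad t_2=\sqrt{1+\tilde\delta_{2s}},\qquad t_1=\Big(\sqrt2\,c+\frac1{1-\theta}\Big)t_2,$$

and $C=D/(1-\rho)$, where

$$D=c\Big[(\sqrt2+1)\theta t_1+(2\sqrt2+1)t_2+\sqrt{2(1+\theta)}\,\mu+\frac{t_2}{1-\theta}\Big].$$

**Theorem 1:** In model (1), assume $\mu>0$, $\theta<1$ and $\tilde\delta_{2s}\le1$.

(a) If $\rho<1$, then the ObSTP iterates satisfy, for all $n\ge1$,

$$\|x_\Gamma-x^n\|\le\rho^n\|x_\Gamma\|+C\|e\|. \tag{2}$$

(b) Under the weaker condition $(2\mu-1)\theta\le1$, they satisfy, for all $n\ge1$,

$$\|x_\Gamma-x^n\|\le\rho_0\|x_\Gamma-x^{n-1}\|+D\|e\|,\qquad \rho_0=\frac{2\theta\kappa\sqrt{1+\frac53\theta^2}}{1-\theta^2}\le\rho. \tag{3}$$

*Proof:* See Section VI.

**Remark 1:** Part (a) is the main theorem of [1]. Its constants require $\theta<1$, and $\tilde\delta_{2s}\le1$ is part of Definition 1 there. That paper lists three conditions and presents them as equivalent to $\rho<1$ for $\mu<1$, $\mu>1$ and $\mu=1$, respectively:

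$$\text{(i) }\ \frac{1+\theta}{2\theta\sqrt{1+2\theta}}<\mu<1;\qquad \text{(ii) }\ 0<\mu<\frac1{1+\theta}+\frac{1-\theta}{2\theta\sqrt{1+2\theta^2}};\qquad \text{(iii) }\ \theta<0.535.$$

As printed, each also admits parameters with $\rho>1$ (Section IV). For these, $C<0$, and (2) is false when $e\ne0$ and $x_\Gamma$ is small enough. For $\rho=1$, $C$ is undefined. Thus $\rho<1$ is exactly the range in which (2) can hold for all data.

**Remark 2:** Part (b) applies throughout (i), (ii), and (iii) with $\mu=1$. Its condition is automatic for $\mu\le1$, and for $\mu>1$ condition (ii) does rearrange to $\rho<1$. If $\mu=1$ and $\theta<0.535$, then $\rho_0<0.975$, so (2) holds with $\rho_0$ and $D/(1-\rho_0)$ in place of $\rho$ and $C$. This gives stable recovery up to the threshold announced in [1].

## IV. Numerical results

The table evaluates the two rate formulas to three decimals. No simulation is involved.

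| Printed condition | $\theta$ | $\mu$ | $\rho$ | $\rho_0$ |
|---|---|---|---|---|
| (i) | 0.7 | 0.9 | 2.820 | 2.701 |
| (ii) | 0.5 | 0.1 | 1.551 | 1.508 |
| (ii) | 0.2 | 2 | 0.606 | 0.602 |
| (iii) | 0.3 | 1 | 0.215 | 0.212 |
| (iii) | 0.5345 | 1 | 1.003 | 0.972 |

The first, second and last rows are the examples needed in Remark 1. For Remark 2, note that at $\mu=1$ the rate $\rho_0$ increases with $\theta$ and equals $0.9747\ldots$ at $\theta=0.535$.

## V. Conclusion

Under the hypotheses of Theorem 1, the perturbation bound for ObSTP follows from one selection lemma, used three times, and one projection lemma, used twice. The argument retains the stated noise constant and slightly improves the rate.

## VI. Appendix

From now on we write $x$ for $x_\Gamma$. Put $A=\tilde\Phi^*\Phi$, $\varepsilon=t_2\|e\|$, $\eta=\varepsilon/(1-\theta)$, and

$$r(z)=z+g(z)-x=(I-A)(z-x)+\tilde\Phi^*e.$$

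Principal blocks of $I-A$ of order at most $3s$ have norm at most $\theta$. Submatrices of $\tilde\Phi$ with at most $2s$ columns have norm at most $t_2$. Hence

$$\|r(z)_W\|\le\theta\|z-x\|+\varepsilon\quad\text{if } |W|\le2s \text{ and } |W\cup\Gamma\cup\operatorname{supp}z|\le3s. \tag{4}$$

**Lemma 1 (selection):** Let $L$ be a leading set of $v$, and put $P=\Gamma\setminus L$ and $Q=L\setminus\Gamma$. Then $\|v_P\|\le\|v_Q\|$, and every $z$ supported in $\Gamma$ satisfies

$$\|z_{\overline L}\|\le\|(v-z)_P\|+\|(v-z)_Q\|\le\sqrt2\,\|(v-z)_{P\cup Q}\|.$$

*Proof:* Cancel the common terms in $\|v_\Gamma\|^2\le\|v_L\|^2$ to get the first claim. Then $\|z_{\overline L}\|=\|z_P\|\le\|(v-z)_P\|+\|v_Q\|$, and $v_Q=(v-z)_Q$. The last inequality is Cauchy–Schwarz. ∎

**Lemma 2 (projection):** If $|T|\le2s$, the oblique solution $z$ on $T$ satisfies

$$\|z-x\|\le c\|x_{\overline T}\|+\eta,\qquad \|z-x_T\|\le c\theta\|x_{\overline T}\|+\eta.$$

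*Proof:* Write $\|z-x\|=h+\eta$. Since $z-x_T=r(z)_T$, (4) gives $\|z-x_T\|\le\theta h+\eta$. It therefore suffices to show $h\le c\|x_{\overline T}\|$, and we may assume $h>0$. By Pythagoras and the triangle inequality in $\mathbb R^2$,

$$h+\eta\le\sqrt{\|x_{\overline T}\|^2+(\theta h+\eta)^2}\le\sqrt{\|x_{\overline T}\|^2+\theta^2h^2}+\eta.$$

Cancel $\eta$ and square. ∎

**Proof of Theorem 1:** We first prove (b). Fix $n$, abbreviate $\tilde\Gamma^n,\tilde x^n,U^n,u^n$ to $T,\tilde x,U,u$, and set

$$d=\|x^{n-1}-x\|,\qquad a=\|x_{\overline T}\|,\qquad b=\|\tilde x-x_T\|,\qquad R=\sqrt{a^2+\tfrac83b^2}.$$

*Steps 1–2.* The vectors $x^{n-1}$ and $g(x^{n-1})$ have disjoint supports. So adding $x^{n-1}$ to $g(x^{n-1})$ changes no entry in $\Delta\Gamma$ and no entry outside $T$. Any nonzero entry of the sum outside $T$ is thus still matched or exceeded in magnitude by $s$ entries in $\Delta\Gamma$. Breaking ties in favour of $T$, we see that **$T$ contains a leading set of $x^{n-1}+g(x^{n-1})$**. Lemma 1 with $z=x$, followed by (4), gives

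$$a\le\sqrt2\,(\theta d+\varepsilon). \tag{5}$$

*Steps 3–5.* Apply Lemma 1 with $v=\tilde x$, $L=U$ and $z=x_T$. Let $p,q$ be the norms of $\tilde x-x_T$ on $P,Q$. Since $p^2+q^2\le b^2$ and $2pq\le\frac32p^2+\frac23q^2$,

$$\|u-x_T\|^2=\|(\tilde x-x_T)_U\|^2+\|(x_T)_{\overline U}\|^2\le b^2-p^2+(p+q)^2\le\tfrac83b^2.$$

As $u$ is supported in $T$, it follows that $\|u-x\|\le R$.

Lemma 2 and (5) give $b\le\sqrt2\,c\theta^2d+\beta\varepsilon$, where $\beta=\sqrt2\,c\theta+\frac1{1-\theta}\ge1$. We combine this with (5) by the triangle inequality in $\mathbb R^2$, using $1+\frac83c^2\theta^2=c^2(1+\frac53\theta^2)$:

$$\sqrt2\,R\le2c\theta\sqrt{1+\tfrac53\theta^2}\;d+\sqrt{4+\tfrac{16}3\beta^2}\;\varepsilon. \tag{6}$$

*Step 6.* Now take $v=u+\mu g(u)$ and $L=\Gamma^n$ in Lemma 1, with the corresponding sets $P,Q$. Write $r=r(u)$, so that $\|r_{P\cup Q}\|\le\theta R+\varepsilon$ by (4). We claim that

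$$\|x_P\|\le\sqrt2\,\min(\kappa,1)\,R+(\mu+\sqrt2-1)\varepsilon. \tag{7}$$

Since $v-x=(1-\mu)(u-x)+\mu r$, Lemma 1 gives

$$\|x_P\|\le\sqrt2\,(\kappa R+\mu\varepsilon). \tag{8}$$

For $\mu\le1$ this implies (7), because then $\kappa\le1$ and $\sqrt2\mu\le\mu+\sqrt2-1$.

For $\mu>1$, put $w=(\mu-1)g(u)_U$. Both $g(\tilde x)$ and $\tilde x-u$ vanish on $U$, so $g(u)_U=((A-I)(\tilde x-u))_U$. Also $\|\tilde x-u\|\le b\le R$, as $u$ is a best $s$-sparse approximation of $\tilde x$. Thus $\|w\|\le(\mu-1)\theta R$. The vector $v-w$ equals $x+r$ on $U$ and $\mu(x+r)$ off $U$, and $x_Q=0$. Hence

$$\|x_P\|-\|r_P\|-\|w_P\|\le\|v_P\|\le\|v_Q\|\le\mu\|r_Q\|+\|w_Q\|.$$

Rearranging gives

$$\|x_P\|\le(\mu+\sqrt2-1)(\theta R+\varepsilon)+\sqrt2\,\|w\|\le\sqrt2\,(2\mu-1)\theta R+(\mu+\sqrt2-1)\varepsilon.$$

The number $(2\mu-1)\theta$ is at most $\kappa$ because $\theta<1$, and at most $1$ by hypothesis. This proves (7).

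*Step 7.* Lemma 2 gives $\|x^n-x\|\le c\|x_P\|+\eta$. Since $\beta\ge1$, squaring shows $\sqrt{4+\frac{16}3\beta^2}\le(\sqrt2+1)\beta+1$. So (6) and (7) yield

$$\|x^n-x\|\le\rho_0d+c\big[(\sqrt2+1)\beta+\sqrt2+\mu\big]\varepsilon+\eta.$$

As $\beta t_2=\theta t_1+t_2$, the coefficient of $\|e\|$ on the right is

$$c\big[(\sqrt2+1)\theta t_1+(2\sqrt2+1)t_2+\mu t_2\big]+\frac{t_2}{1-\theta}.$$

This is at most $D$, because $t_2\le\sqrt2$ and $c\ge1$. Part (b) is proved.

For (a), suppose $\rho<1$. The condition in (b) is clear if $\mu\le1$. If $\mu>1$, it follows from $2\theta\kappa\le\rho<1$ and the identity

$$(1+\theta)\big((2\mu-1)\theta-1\big)=2\theta\kappa-1-\theta^2.$$

Iterating (3) from $x^0=0$, with $\rho_0\le\rho$, gives (2). ∎

**Remark 3:** Inequality (8) holds for every $\mu>0$. With (6) and Lemma 2, it already gives the rate $\rho_0$ and a noise term no larger than the one that the computation in [1] produces. The paragraph on $\mu>1$ is needed only to reach the printed constant $D$. In [1], that constant appears after the final display omits a factor $\sqrt2\kappa$ and replaces one $\tilde\delta_{2s}$ by $\theta$. Inequality (7) shows that the printed value is nevertheless valid.

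## References

[1] Y. Liu, *Perturbation Analysis of ObSTP for Compressed Sensing*.

[2] E. J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory* 51 (2005), 4203–4215.

[3] W. Dai and O. Milenkovic, Subspace pursuit for compressive sensing signal reconstruction, *IEEE Trans. Inf. Theory* 55 (2009), 2230–2249.

[4] S. Foucart, Hard thresholding pursuit: an algorithm for compressive sensing, *SIAM J. Numer. Anal.* 49 (2011), 2543–2563.

[5] K. Lee, Y. Bresler and M. Junge, Oblique pursuits for compressed sensing, arXiv:1207.2681.

[6] C.-B. Song, S.-T. Xia and X.-J. Liu, Subspace thresholding pursuit: a reconstruction algorithm for compressed sensing, arXiv:1311.0121.

[7] C.-B. Song, S.-T. Xia and X.-J. Liu, Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants, arXiv:1309.6073.

[8] A. Kyrillidis and V. Cevher, Recipes on hard thresholding methods, *Proc. IEEE CAMSAP*, 2011.

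[9] J. Shen and P. Li, A tight bound of hard thresholding, *J. Mach. Learn. Res.* 18 (2018), 1–42.

[10] Y.-B. Zhao and Z.-Q. Luo, Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms, arXiv:2007.01451.
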